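\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\pow}{\mathrm{pow}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lt}{\mathcal{L}_3}
\newcommand{\Lw}{\mathcal{L}_\omega}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\TLQSR}{\ensuremath{3\mathit{LQS}^{R}}}

\begin{document}

\title{On the decision problem for the prefix classes of three-sorted set theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We classify the prefix classes of the three-sorted language of individuals, sets, and collections of sets, that is, of monadic third-order logic under the standard semantics, with equality on individuals and on sets. A class is given by a sequence of quantifier blocks of unbounded length, each of a prescribed sign and sort. Its satisfiability problem is decidable exactly when the sequence avoids five patterns and their duals. The same criterion holds for finite satisfiability and for validity. In every decidable class, the truth value of a sentence is constant from a computable size of the domain on. The decidable classes allow any number of alternations between individual and collection quantifiers.

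We also obtain the classification when equality between collections is added and, for all finite sorts, when each block is only given an upper bound on its sorts. Finally, we show that the syllogistic \TLQSR\ becomes undecidable when general union is added to it.
\end{abstract}

\section{Introduction}

Computable set theory looks for the line that separates the decidable fragments of set theory from the undecidable ones \cite{CFO89,COO01}. In its \emph{stratified} fragments, variables have sorts: they range over a domain $D$ of individuals, over the subsets of $D$, over the collections of such subsets, and so on.

With two sorts the situation is well understood. The unquantified two-level syllogistic has an efficient decision procedure \cite{FO78}, and decidability survives arbitrary quantification \cite{Beh22} (see also \cite{McK}). With three sorts, the unquantified language is decidable even with singleton, powerset, and general union \cite{CC93}. The fully quantified language is not, since a collection of two-element sets is a graph. The question is therefore how much quantification one can afford.

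Cantone and Nicolosi Asmundo approached it through the fragment \TLQSR\ \cite{CN3} and its extensions \cite{CN4,CNT}. There, individual quantifiers in the scope of universal set quantifiers must be \emph{linked} to the quantified sets. In \cite{CN3} they propose two further steps: adding general union, and passing to more sorts. In the simple theory of types, the closest work is that of Dawar, Forster, and McKenzie \cite{DFM}. They prove that an $\exists^*\forall^*$-sentence which holds in a model with infinitely many individuals holds over all large finite domains, and they show that type theory with infinity decides two subclasses of the $\forall^*\exists^*$-sentences. Each of these results concerns a particular fragment with few quantifier alternations. For first-order logic, in contrast, all decidable prefix classes are known \cite{BGG}.

Here we give the corresponding classification for three sorts. Write $\exists_i$ and $\forall_i$ for a block of arbitrarily many quantifiers of sort $i$. Blocks may come in any order. We prove (Theorem~\ref{main}) that a prefix class is undecidable if and only if, up to duality and to the order of adjacent blocks of equal sign, it contains one of
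\[
\exists_2\forall_1\exists_0,\qquad
\exists_2\forall_1\exists_1\forall_0,\qquad
\exists_2\forall_0\exists_1\forall_0,\qquad
\exists_2\forall_0\exists_1\forall_1,\qquad
\exists_2\forall_0\forall_1\exists_1 .
\]
All other classes have the property that Ramsey \cite{Ram30} established for first-order $\exists^*\forall^*$-sentences: beyond a computable bound, the size of the domain does not matter. Among them are the classes with an arbitrary prefix on individuals and sets, then an arbitrary prefix on individuals and collections, and then a block of set quantifiers.

Restricting a model to a small subdomain, as in \cite{CN3}, does not cope with unbounded alternation. Instead, we play a game between two large interpretations and answer each arbitrary collection by one in which membership depends on boundedly many individuals. The key combinatorial step is borrowed from the theory of decision trees.

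The plan is the following. Section~\ref{language} defines the languages and states the classification. Section~\ref{machinery} develops the tools for comparing interpretations, and Section~\ref{sat} proves the classification. Section~\ref{ext} treats equality between collections, blocks of bounded sort in the language with all finite sorts, and general union. Section~\ref{concl} lists some open questions.

\section{The languages and their prefix classes}\label{language}

\subsection{Syntax and semantics}

The language $\Lw$ has variables of each sort $i\geq 0$. Its atoms are $u=v$, where $u,v$ have the same sort, and $u\in v$, where the sort of $v$ exceeds that of $u$ by one. Formulae are built with the propositional connectives and with quantifiers of every sort. Objects of sorts $0$, $1$, and $2$ are called \emph{individuals}, \emph{sets}, and \emph{collections}. The fragment $\Lt$ uses only these three sorts and only the atoms
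\[
x=y,\qquad x\in X,\qquad X=Y,\qquad X\in A,
\]
which are the unquantified atoms of \cite{CN3}.

For a nonempty domain $D$, put $D_0=D$ and $D_{i+1}=\pow(D_i)$. Variables of sort $i$ range over the whole of $D_i$. An \emph{interpretation} $\M=(D,M)$ gives values to finitely many variables. We work in ZFC. For satisfiability, free variables can be regarded as existentially quantified at the front, so we state our results for sentences. The truth value of a sentence depends only on $|D|$.

\begin{definition}
A class of sentences is \emph{stable} if, from each of its members, one can compute a number $N\geq1$ such that the sentence has the same truth value in all domains, finite or infinite, with at least $N$ elements.
\end{definition}

A stable class has a small model property. Its satisfiability, finite satisfiability, and validity problems are decided by inspecting the domains of sizes $1,\ldots,N$.

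\subsection{Characterizing the decidable classes}

A \emph{pattern} is a finite word over the letters $\exists_i,\forall_i$, for $i=0,1,2$. The class $[w]$ consists of the prenex $\Lt$-sentences whose prefix is obtained from the pattern $w$ by replacing each letter with a possibly empty string of quantifiers of that sign and sort. The \emph{dual} of $w$ is obtained by exchanging $\exists$ and $\forall$. We say that $w$ \emph{contains} $w'$ if $w'$ is a subsequence of $w$, not necessarily contiguous. In that case $[w']\subseteq[w]$.

The following facts hold up to effective logical equivalence. Negation maps a class to its dual. Adjacent letters of equal sign may be \emph{commuted} without changing the class. Formulae with a given pattern are closed under $\wedge$ and $\vee$: rename the bound variables apart and merge the prefixes letter by letter.

The \emph{obstructions} are the following patterns and their duals:
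\[
\begin{array}{lll}
O_1=\exists_2\forall_1\exists_0, &
O_2=\exists_2\forall_1\exists_1\forall_0, &
O_3=\exists_2\forall_0\exists_1\forall_0,\\[2pt]
O_4=\exists_2\forall_0\exists_1\forall_1,\qquad &
O_5=\exists_2\forall_0\forall_1\exists_1,\qquad &
O_5'=\exists_2\forall_1\forall_0\exists_1 .
\end{array}
\]
The last two differ only by a commutation. With $\Q_i=\{\exists_i,\forall_i\}$, we also define three families of patterns:
\begin{align*}
\K_0&=(\Q_0\cup\Q_1)^*\,(\Q_1\cup\Q_2)^*,\\
\K_\forall&=(\Q_0\cup\Q_1)^*\,(\Q_0\cup\Q_2)^*\,(\Q_2\cup\{\forall_0,\forall_1\})^*,\\
\K_\exists&=(\Q_0\cup\Q_1)^*\,(\Q_0\cup\Q_2)^*\,(\Q_2\cup\{\exists_0,\exists_1\})^*.
\end{align*}

\begin{theorem}\label{main}
For every pattern $w$, the following are equivalent:
\begin{itemize}
\item[(a)] $w$ contains no obstruction;
\item[(b)] up to commutations, $w\in\K_0\cup\K_\forall\cup\K_\exists$;
\item[(c)] $[w]$ is stable;
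\item[(d)] satisfiability is decidable for $[w]$;
\item[(e)] finite satisfiability is decidable for $[w]$.
\end{itemize}
A single algorithm serves for all the decidable classes.
\end{theorem}

Since (a) is self-dual, it also characterizes the classes with a decidable validity problem.

\section{Comparing interpretations}\label{machinery}

\subsection{Regions and thresholds}

An object is \emph{named} in an interpretation if it is the value of a variable. The set variables divide the unnamed individuals into \emph{regions}, one for each way of belonging or not belonging to their values. Regions may be empty. We shall often use the fact that a set which contains one point of a region and omits another is unnamed.

Let $\M=(D,M)$ and $\M'=(D',M')$ give values to the same variables, all of sort $0$ or $1$, and let them satisfy the same atoms $x=y$ and $x\in X$. For $N\geq1$, we call them
\begin{itemize}
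\item \emph{$N$-equivalent} if corresponding regions have equal size or both have at least $N$ elements;
\item an \emph{$N$-sharp pair} if corresponding regions are both empty or both have at least $N$ elements, and not all regions are empty.
\end{itemize}
In either case they also satisfy the same atoms $X=Y$.

Let $\psi$ be an $\Lw$-formula, given with a list of variables of sorts $0$ and $1$ that includes all its free variables. We call $N$ a \emph{threshold} for $\psi$ if $N$-equivalent interpretations of that list agree on $\psi$. A class of sentences with computable thresholds is stable.

The first lemma is the classical argument for monadic logic \cite{Beh22}.

\begin{lemma}\label{monadic}
If $N$ is a threshold for $\psi$, then $2N$ is a threshold for any formula obtained from $\psi$ by quantifying one variable of sort $0$ or $1$.
\end{lemma}
\begin{proof}
Take two $2N$-equivalent interpretations and a value for the variable on one side. We match it on the other side so as to obtain $N$-equivalence. A named individual is matched by its counterpart, and an unnamed one by any point of the corresponding region. A set is copied on the named individuals and on regions of equal size. In any other region, if one of the two parts has fewer than $N$ elements, we copy its size. Otherwise we make both parts of size at least $N$. \qed
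\end{proof}

\begin{lemma}\label{gap}
Suppose that for every $m$ we can compute a number $N(m)\geq1$ with the following property: whenever $\M,\M'$ interpret the list of $\psi$ and at most $m$ further individual variables, and form an $N(m)$-sharp pair, $\M\models\psi$ implies $\M'\models\psi$. Then we can compute a threshold for $\psi$.
\end{lemma}
\begin{proof}
Let $r$ be the number of regions. Put $t_0=1$ and $t_{j+1}=t_j+N(rt_j)$, and take two $t_{r+1}$-equivalent interpretations. For some $j\leq r$, no region has its size in the interval $[t_j,t_{j+1})$. Name, on both sides and in corresponding ways, all the elements of the regions of size less than $t_j$. The resulting interpretations are either isomorphic or an $N(rt_j)$-sharp pair. Sharpness is symmetric, so they agree on $\psi$. \qed
\end{proof}

\subsection{Conditions}

A \emph{condition on} a set $E$ is a finite partial function $p$ from $E$ to $\{0,1\}$. Its size $|p|$ is that of its domain. A set \emph{satisfies} $p$ if its characteristic function extends $p$. Two conditions \emph{disagree at} $d$ if both are defined at $d$ and their values there differ. They are \emph{compatible} if they disagree nowhere.

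The proof of the next lemma is the standard argument which bounds decision tree depth by the product of the two certificate complexities \cite{BI87,BW02}.

\begin{lemma}\label{kernel}
Let $k\geq1$, and let $\PP_0,\PP_1$ be possibly infinite families of conditions of size at most $k$, such that no $p\in\PP_0$ is compatible with any $q\in\PP_1$. Then there is a set $H$, with $|H|\leq2^{k^2}$, such that every $p\in\PP_0$ and every $q\in\PP_1$ disagree at some point of $H$.
\end{lemma}
\begin{proof}
We use induction on a bound $l$ for the sizes in $\PP_1$. If one family is empty, as must happen when $l=0$, take $H=\emptyset$. Otherwise let $S$ be the domain of a member of $\PP_0$. It meets the domain of every member of $\PP_1$.

For each $s:S\to\{0,1\}$, keep the conditions compatible with $s$ and delete $S$ from their domains. The two resulting families satisfy the hypothesis with $l-1$ in place of $l$. Let $H_s$ be the set obtained for them, and put $H=S\cup\bigcup_sH_s$. If $p$ and $q$ do not disagree in $S$, both are compatible with some $s$, and so they disagree in $H_s$.

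The resulting bounds satisfy $a_0=0$ and $a_l=k+2^ka_{l-1}$. Hence $a_k\leq2^{k^2}$. \qed
\end{proof}

\subsection{Alternating individual and collection quantifiers}

Fix an $N$-sharp pair $\M,\M'$. To show that a prenex formula true in $\M$ is true in $\M'$, we go through its prefix from left to right. At an existential \emph{move} we are given a value in $\M$ and must answer in $\M'$. At a universal move we are given a value in $\M'$ and must answer in $\M$. It is enough to ensure that the two sides finally satisfy the same atoms.

We keep the names $\M,\M'$ for the extended interpretations. Let $n\geq1$ bound the total number of variables, and assume $N>n$. The \emph{colour} of a set is the family of those collection variables, among the ones assigned so far, whose values contain it.

In this subsection all moves have sort $0$ or $2$, and ``region'' refers to the initial pair.

\begin{definition}
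The invariant $I(k,f)$ holds if $\M$ and $\M'$ satisfy the same $\Lt$-atoms and there is an injection $g:F\to D'$, with $F\subseteq D$ and $|F|\leq f$, such that:
\begin{itemize}
\item[(I1)] $F$ contains the named individuals, $g$ maps them to their counterparts, and $g$ preserves membership and non-membership in the named sets;
\item[(I2)] for every unnamed $Z'\subseteq D'$ and every condition $p$ on $D$ of size at most $k$ that fits $Z'$, some $Z\subseteq D$ satisfies $p$ and has the colour of $Z'$.
\end{itemize}
Here $p$ \emph{fits} $Z'$ if, for all $d\in F\cap\dom(p)$, we have $p(d)=1$ exactly when $g(d)\in Z'$.
\end{definition}

Initially there is only one colour, so $I(k,n)$ holds for every $k$, with $F$ the set of named individuals. Every point outside $F$, or outside $g(F)$, lies in a region that has at least $N$ elements on both sides. Thus $g$ can be extended to prescribed points of either side, preserving (I1), as long as $|F|$ stays at most $N$. Such an extension preserves (I2), because fewer conditions fit afterwards.

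\begin{lemma}\label{phase1}
Let $k\geq1$ and $f^+=f+2^{f+n+k^2}$, and suppose that $N\geq f^++2k+3$. If $I(2k+3,f)$ holds, then every move of sort $0$ or $2$ can be answered so that $I(k,f^+)$ holds.
\end{lemma}
\begin{proof}
At a move of sort $0$, extend $g$ to the given point and answer according to $g$.

At a move of sort $2$, we put a named set in the answering collection exactly when its counterpart is in the given collection. This preserves all atoms. It remains to define the answer on the unnamed sets and to check (I2).

\smallskip\noindent\emph{Case $\forall_2$.} Let $B'\subseteq\pow(D')$ be given. Choose $P\subseteq D\setminus F$ with $|P|=k+1$. Put an unnamed set $Z$ in $B$ exactly when $|Z\cap P|$ is odd.

Let $Z'$ be unnamed, and let $p$ fit $Z'$, with $|p|\leq k$. Some point of $P$ is outside $\dom(p)$. So we can extend $p$ to all of $P$ in such a way that the number of ones on $P$ is odd exactly when $Z'\in B'$. Next, take two points of one region, outside $F$ and outside the present domain, and give them the values $0$ and $1$. The resulting condition fits $Z'$ and has size at most $2k+3$. By (I2) it is satisfied by a set $Z$ with the old colour of $Z'$. This set splits a region, so it is unnamed. Therefore $Z\in B$ exactly when $Z'\in B'$.

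\smallskip\noindent\emph{Case $\exists_2$.} Let $B\subseteq\pow(D)$ be given. Group the unnamed sets $Z'\subseteq D'$ according to their colour and to $Z'\cap g(F)$. There are at most $2^{f+n}$ groups, and the same conditions fit all the members of a group.

Consider one group, of colour $c$. Among the conditions of size at most $k$ that fit its members, let
\begin{itemize}
\item $\PP_0$ consist of those satisfied by no set of colour $c$ in $B$;
\item $\PP_1$ consist of those satisfied by no set of colour $c$ outside $B$.
\end{itemize}
If $p\in\PP_0$ and $q\in\PP_1$ were compatible, then $p\cup q$ would be a fitting condition of size at most $2k$ satisfied by no set of colour $c$. This contradicts (I2). Hence Lemma~\ref{kernel} provides a set $H$ for the group.

Extend $g$ to the sets $H$ of all groups. Now $|F|\leq f^+$. For an unnamed $Z'$, take the $H,\PP_0,\PP_1$ of its group, and let $s:H\to\{0,1\}$ be given by $s(d)=1$ if and only if $g(d)\in Z'$. By the choice of $H$, the function $s$ is not compatible with members of both families. Put $Z'$ in $B'$ exactly when $s$ is compatible with no member of $\PP_0$.

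Let $p$, with $|p|\leq k$, fit $Z'$ with respect to the new $g$. Then $p$ also fits with respect to the old $g$, and it is compatible with $s$. If $Z'\in B'$, then $p\notin\PP_0$, so some set of colour $c$ in $B$ satisfies $p$. If $Z'\notin B'$, then $p\notin\PP_1$, so some set of colour $c$ outside $B$ satisfies $p$. This is (I2) for the new colours. \qed
\end{proof}

\subsection{Universal set quantifiers}

Once set quantifiers begin, (I1) cannot be maintained: (I2) controls a set on only $k$ points, and $F$ may be much larger. A weaker invariant suffices if no existential move of sort $0$ or $1$ remains. In this subsection ``region'' refers to the current interpretations. Since $N>n$, some region of $\M'$ is always nonempty.

The \emph{profile} of a set consists of its colour and of the individual variables whose values it contains. There are at most $2^n$ profiles.

\begin{definition}
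The invariant $J(k)$ holds if $\M$ and $\M'$ satisfy the same $\Lt$-atoms and there is a set $E\subseteq D$ of unnamed individuals such that:
\begin{itemize}
\item[(J1)] for every nonempty region of $\M'$, the corresponding region of $\M$ has at least $k$ points in $E$;
\item[(J2)] for every unnamed $Z'\subseteq D'$ and every condition $p$ on $E$ of size at most $k$, some $Z\subseteq D$ satisfies $p$ and has the profile of $Z'$.
\end{itemize}
\end{definition}

If $N\geq f+k$, then $I(k+n,f)$ implies $J(k)$. Indeed, take $E=D\setminus F$, and add to $p$ the values that $Z'$ prescribes on the named individuals.

\begin{lemma}\label{phase2}
If $k\geq1$ and $J(2^{n+2}k)$ holds, then every move $\forall_0$, $\forall_1$, $\forall_2$, or $\exists_2$ can be answered so that $J(k)$ holds.
\end{lemma}
\begin{proof}
Named individuals and sets are answered by their counterparts. Collections are copied on the named sets, as before.

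\smallskip\noindent\emph{Case $\forall_0$.} Answer an unnamed individual by a point $d\in E$ of the corresponding region, and remove $d$ from $E$. To obtain (J2), add to the given condition the required value at $d$.

\smallskip\noindent\emph{Case $\forall_1$.} Let $Z'$ be unnamed. For each nonempty region of $\M'$, choose $2k$ points of $E$ in the corresponding region. Give the value $1$ to half of them and $0$ to the others. This defines a condition of size at most $2^{n+1}k$. Answer by the set $Z$ that (J2) provides. It is unnamed and has the profile of $Z'$, so atoms are preserved. Both parts of each chosen region have at least $k$ points in $E$, which gives (J1). Property (J2) is inherited.

\smallskip\noindent\emph{Case $\forall_2$.} Use the parity construction of Lemma~\ref{phase1}, taking $P$ and the two extra points in $E$. This is possible because $2^{n+2}k\geq2k+3$.

\smallskip\noindent\emph{Case $\exists_2$.} Let $B$ be given, and consider in turn each old profile $\pi$ of an unnamed subset of $D'$. If every condition on $E$ of size at most $k$ is satisfied by a member of $B$ of profile $\pi$, put all unnamed sets of profile $\pi$ in $B'$. Otherwise put none of them in $B'$, and fix a condition $p_\pi$ which witnesses the failure. Finally, remove from $E$ the domains of all the $p_\pi$.

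At most $2^nk$ points are removed, so (J1) holds. For a profile of the first kind, (J2) is immediate. For one of the second kind, let $q$ be a condition of size at most $k$ on the new $E$. By the old (J2), some set of profile $\pi$ satisfies $q\cup p_\pi$. By the choice of $p_\pi$, it lies outside $B$, as required. \qed
\end{proof}

\section{The satisfiability problem for prefix classes}\label{sat}

We now prove Theorem~\ref{main}. We already know that (c) implies (d) and (e). The next two subsections show that (a) implies (b) and that (b) implies (c). The last one shows that (d) and (e) both fail when (a) does.

\subsection{Normalized patterns}

\begin{lemma}\label{normal}
Up to commutations, a pattern that contains no obstruction belongs to $\K_0\cup\K_\forall\cup\K_\exists$.
\end{lemma}
\begin{proof}
We may assume that the pattern has a letter of sort $2$ and, by duality, that the first one is $\exists_2$. Commute within the maximal run of existential letters around it. The pattern becomes $usv$, where $u\in(\Q_0\cup\Q_1)^*$, the word $s$ consists of letters $\exists_2$, and $v$ is empty or begins with a universal letter. Note that $v$ is a suffix of the original pattern.

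If $v$ has no letter of sort $0$, we are in $\K_0$. If it has no letter of sort $1$, we are in $\K_\forall$. Otherwise it suffices to prove the following claim:
\begin{quote}
all letters of sort $1$ in $v$ have the same sign, and every letter of sort $0$ that follows one of them has that sign too.
\end{quote}
Let $\mu$ be the first letter of $v$ of sort less than $2$. It is preceded by a letter of sort $2$ of the opposite sign: if $\mu$ is existential, then $v$ begins with $\forall_2$. The claim is self-dual, so we may suppose that $\mu$ is universal and preceded by $\exists_2$.

Let $\mu=\forall_0$. As $O_4$ and $O_5$ do not occur, the letters of sort $1$ in $v$ have a single sign. If they are universal, no $\exists_0$ follows one of them, because of $O_1$. If they are existential, no $\forall_0$ follows one of them, because of $O_3$.

Let $\mu=\forall_1$. As $O_1$ does not occur, all letters of sort $0$ in $v$ are universal. There is at least one, and it follows $\mu$. A letter $\exists_1$ in $v$ would give $O_2$ if it came before that letter, and $O_5'$ if it came after it. So there is none. \qed
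\end{proof}

\subsection{A small model property for normalized patterns}

By Lemma~\ref{monadic}, the initial factor $(\Q_0\cup\Q_1)^*$ preserves the existence of computable thresholds. Thresholds are also unchanged by negation, which reduces $\K_\exists$ to $\K_\forall$. The implication from (b) to (c), and its uniformity in $w$, thus follow from the next two lemmas. In both, $\psi$ is a prenex $\Lt$-formula whose free variables have sort $0$ or $1$.

\begin{lemma}
If the prefix of $\psi$ is in $(\Q_1\cup\Q_2)^*$ and there are at most $n$ variables in all, then $2n+1$ is a threshold for $\psi$.
\end{lemma}
\begin{proof}
Take two $(2n+1)$-equivalent interpretations. Unless they are isomorphic, both domains have at least $2n+1$ elements.

All individual variables of $\psi$ are free. Replace each atom $x=y$ by its truth value, and each atom $x\in X$ by $X\in B_x$, where $B_x$ denotes the collection of all sets containing the value of $x$. Now read sets as individuals and collections as sets. We obtain a two-sorted formula, to be evaluated over $\pow(D)$ and $\pow(D')$. By Lemma~\ref{monadic}, it has threshold $2^n$.

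The two new interpretations satisfy the same atoms. A new region consists of the unnamed sets with a prescribed behaviour on the named individuals. If the prescription is inconsistent, the region is empty on both sides. Otherwise it has at least $2^{n+1}-n\geq2^n$ elements on both sides. So the new interpretations are $2^n$-equivalent. \qed
\end{proof}

\begin{lemma}\label{alternating}
If the prefix of $\psi$ is in $(\Q_0\cup\Q_2)^*(\Q_2\cup\{\forall_0,\forall_1\})^*$, then we can compute a threshold for $\psi$.
\end{lemma}
\begin{proof}
We verify the hypothesis of Lemma~\ref{gap}. Let $n$ bound the number of variables, including the additional ones. Let the two parts of the prefix have $a$ and $b$ quantifiers. Define first the numbers $k_j$, backwards, and then the numbers $f_j$, forwards:
\[
k_a=n+2^{(n+2)b},\quad k_j=2k_{j+1}+3,\qquad
f_0=n,\quad f_{j+1}=f_j+2^{f_j+n+k_{j+1}^2}.
\]
Put $N=f_a+k_0$. An $N$-sharp pair satisfies $I(k_0,f_0)$. By Lemma~\ref{phase1}, the first $a$ moves can be answered so as to reach $I(k_a,f_a)$. This implies $J(2^{(n+2)b})$. By Lemma~\ref{phase2}, the remaining moves can be answered so as to reach $J(1)$. In particular, the two sides finally satisfy the same atoms. \qed
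\end{proof}

\subsection{The undecidable classes}\label{undec}

A \emph{domino system} is a finite nonempty set $T$ of tiles with two relations $\mathsf{H},\mathsf{V}\subseteq T^2$. In a \emph{tiling} of the plane, of a finite square, or of a torus $\mathbb{Z}_m^2$, horizontal neighbours must be related by $\mathsf{H}$ and vertical neighbours by $\mathsf{V}$. By K\"onig's lemma, $T$ tiles the plane if and only if it tiles all finite squares. It is undecidable whether a domino system tiles the plane \cite{Ber66}. It is also undecidable whether it tiles some torus \cite{GK72}.

\begin{proposition}\label{reductions}
For each of $O_1,\ldots,O_5,O_5'$, one can compute from $T$ three sentences of the corresponding class such that:
\begin{itemize}
\item[(i)] $\alpha_T$ is true in every domain if $T$ tiles the plane, and is false in some finite domain otherwise;
\item[(ii)] $\beta_T$ is satisfiable if and only if $T$ tiles the plane;
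\item[(iii)] $\gamma_T$ has a finite model if and only if $T$ tiles some torus.
\end{itemize}
\end{proposition}

Parts (ii) and (iii) refute (d) and (e) for these patterns. The sentences $\neg\alpha_T$ refute both for their duals. So the proposition completes the proof of Theorem~\ref{main}. We prove it in three steps.

\subsubsection{The pattern $O_1$.}
We code the grid in the cardinalities of finite sets. This is in the spirit of the undecidability of addition with a unary predicate \cite{Dow72}, but here we have no direct way to say that two sets have equal size.

A \emph{rule} is a formula $(\forall Z_1)\ldots(\forall Z_l)(\eta\to\xi)$, where $\xi$ is unquantified and $\eta$ is a conjunction of formulae whose only quantifiers are initial universal ones of sort $0$. A conjunction of rules has pattern $\forall_1\exists_0$. The hypothesis $\eta$ can express $Z=\emptyset$, $Z=D$, $|Z|\leq1$, inclusion, disjointness, and $Z=Z_1\cup Z_2$. Hence unions can be used as terms, at the cost of further universal set variables. The hypothesis $|Z|=1$ is written as $|Z|\leq1\wedge Z_0=\emptyset\wedge Z\neq Z_0$. Sizes $2$ and $3$ are then obtained by disjoint unions.

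Let $\alpha_T$ state that there are collections $A,B,L$ and $C_t$, for $t\in T$, which obey the following rules.
\begin{itemize}
\item[(R1)] Every set $Z$ lies in exactly one $C_t$. We denote this tile by $\tau(Z)$.
\item[(R2)] The sets of sizes $1$, $2$, and $3$ lie in $A$, $B$, and $L$, respectively.
\item[(R3)] Let $X_1,\ldots,X_4\in A$ and $Y_1,\ldots,Y_4\in B$ be pairwise disjoint, with unions $X$ and $Y$. If $X_a\cup Y_b\in L$ for all $a,b$, then $X\in A$, $Y\in B$, and $X\cup Y\in L$.
\item[(R4)] Let $X_1,\ldots,X_4\in A$ and $Y\in B$ be pairwise disjoint. If $X=\bigcup_aX_a$ is in $A$, then $(\tau(X_1\cup Y),\tau(X\cup Y))\in\mathsf{H}$.
\item[(R5)] Let $X\in A$ and $Y_1,\ldots,Y_4\in B$ be pairwise disjoint. If $Y=\bigcup_bY_b$ is in $B$, then $(\tau(X\cup Y_1),\tau(X\cup Y))\in\mathsf{V}$.
\end{itemize}

Suppose that $T$ tiles the plane, and let $D$ be any domain. Let $A$, $B$, and $L$ consist of the sets of sizes $4^i$, $2\cdot4^i$, and $3\cdot4^i$, respectively, for $i\geq0$. Give a set of size $4^i+2\cdot4^j$ the tile at $(i,j)$, and give all other sets an arbitrary tile. By uniqueness of binary expansions, this is well defined, and $4^i+2\cdot4^j$ has the form $3\cdot4^l$ only when $i=j$. This gives (R3). A sum of four powers of $4$ is a power of $4$ only if all four are equal, since the number of least summands must be divisible by $4$. This gives (R4) and (R5).

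Conversely, suppose that the rules hold and that $|D|\geq3\cdot4^m$. By (R2), (R3), and induction on $i\leq m$, all sets of sizes $4^i$, $2\cdot4^i$, and $3\cdot4^i$ lie in $A$, $B$, and $L$, respectively. Let $W$ be any set of size $3\cdot4^m$. Choose chains $U_0\subseteq\dots\subseteq U_m$ and $V_0\subseteq\dots\subseteq V_m$, with $|U_i|=4^i$ and $|V_j|=2\cdot4^j$, such that $U_m$ and $V_m$ partition $W$. By (R4) and (R5),
\begin{equation}\label{square}
(i,j)\longmapsto\tau(U_i\cup V_j),\qquad 0\leq i,j\leq m,
\end{equation}
is a tiling of a square. So, if $T$ does not tile the plane, $\alpha_T$ is false in all sufficiently large domains, including the infinite ones. This proves (i).

For (ii), let $\beta_T$ be the conjunction of $\alpha_T$ with the statement that some collection $G$ obeys the rules
\begin{equation}\label{inf}
\emptyset\in G,\qquad (Z\in G\wedge|Z'|\leq1)\to Z\cup Z'\in G,\qquad D\notin G.
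\end{equation}
Such a $G$ exists exactly when $D$ is infinite.

For (iii), obtain $\gamma_T$ from $\alpha_T$ by adding a collection $P$ and the following rules.
\begin{itemize}
\item[(R6)] $D$ is not the union of two sets of size at most $1$, and no set of size $3$ is in $P$.
\item[(R7)] $D$ is not the union of four members of $L\setminus P$, distinct or not.
\item[(R8)] Let $X\in A$ and $Y\in B$ be disjoint, with $X\cup Y\in P$. Let $X_0,X'\subseteq X$ and $Y_0,Y'\subseteq Y$, with $|X_0|=1$, $|Y_0|=2$, $X'\in A$, and $Y'\in B$. Then $\tau(X_0\cup Y')=\tau(X\cup Y')$ and $\tau(X'\cup Y_0)=\tau(X'\cup Y)$.
\end{itemize}
In a finite model, $3\cdot4^m\leq|D|<3\cdot4^{m+1}$ for some $m\geq0$. Four sets of size $3\cdot4^m$ cover $D$, and all of them lie in $L$. By (R7), one of them, say $W$, lies in $P$. Then $m\geq1$ by (R6). By (R8), opposite sides of the square (\ref{square}) are equal. So $T$ tiles $\mathbb{Z}_m^2$.

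Conversely, let $T$ tile $\mathbb{Z}_m^2$, with $m\geq1$. Use the collections defined above for the induced periodic tiling of the plane. Take $|D|=3\cdot4^m+1$, and let $P$ consist of the sets of size $3\cdot4^m$. Then (R6)--(R8) hold.

\subsubsection{The pattern $O_2$.}
A formula $(\exists z_1)\ldots(\exists z_l)\theta$ is equivalent to
\[
(\exists Z_0)\ldots(\exists Z_l)(\forall z_0)\ldots(\forall z_l)
\Big(z_0\notin Z_0\wedge\bigwedge_{i=1}^lZ_i\neq Z_0\wedge
\Big(\bigwedge_{i=1}^lz_i\in Z_i\to\theta\Big)\Big).
\]
Hence every sentence of $[O_1]$ is equivalent to one of $[O_2]$.

\subsubsection{The patterns $O_3$, $O_4$, $O_5$, $O_5'$.}
A \emph{graph sentence} asserts that there are unary predicates and symmetric irreflexive binary predicates on $D$ which satisfy $(\forall x_1)\ldots(\forall x_l)\theta$. Here $\theta$ is built with $\wedge$ and $\vee$ from first-order literals and from formulae $(\exists y)R(x_i,y)$. We first show that a graph sentence has an equivalent in each of the four classes.

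Replace each predicate by an existentially quantified collection. For $O_4$, $O_5$, and $O_5'$, translate
\[
\begin{array}{lcl}
P(x)&\text{ as }&(\exists Z)(Z\in A_P\wedge x\in Z),\\
R(x,y)&\text{ as }&x\neq y\wedge(\exists Z)(Z\in A_R\wedge x\in Z\wedge y\in Z),\\
(\exists y)R(x,y)&\text{ as }&x\text{ belongs to two distinct members of }A_R.
\end{array}
\]
Arbitrary collections define predicates through the first two lines. For these predicates, the third translation implies $(\exists y)R(x,y)$. As that formula occurs only positively, the translated sentence implies the original one.

Conversely, given the predicates, let $A_P$ consist of the singletons of the points of $P$. Let $A_R$ consist of the edges of $R$ and of all singletons. Then all three translations are exact. The translated $\theta$ is a positive combination of formulae of patterns $\exists_1$ and $\forall_1$, so its set quantifiers can be extracted in either order.

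For $O_3$, translate $P(x)$ as $\{x\}\in A_P$, and $R(x,y)$ as $x\neq y\wedge\{x,y\}\in A_R$. In the third line, require also that the two members have at most two elements each. The same argument gives equivalence. Both $\{x,y\}\in A$ and its negation have pattern $\exists_1\forall_0$, as does the third formula.

It remains to write $\alpha_T,\beta_T,\gamma_T$ as graph sentences. We use unary predicates $P_c$ and binary predicates $R_c$, for $c\in\mathbb{Z}_4$, and binary predicates $S_t$, for $t\in T$. Write $x\rightsquigarrow y$ for $\bigvee_c(P_c(x)\wedge R_c(x,y))$. All three sentences include the following universal axioms.
\begin{itemize}
\item[(G1)] The $P_c$ partition $D$, and every edge of $R_c$ joins $P_c$ to $P_{c+1}$. The \emph{parity} of a point of $P_c$ is that of $c$.
\item[(G2)] Every point has at most one $\rightsquigarrow$-predecessor.
\item[(G3)] Every pair of distinct points lies in exactly one $S_t$. We denote this tile by $\tau(x,y)$.
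\item[(G4)] Let $x\rightsquigarrow x'\rightsquigarrow x''$, and let $y$ differ from $x$ in parity. Then $(\tau(x,y),\tau(x'',y))$ is in $\mathsf{H}$ if $x$ is even, and in $\mathsf{V}$ if $x$ is odd.
\end{itemize}
The formula $s(x)\equiv\bigvee_c(P_c(x)\wedge(\exists y)R_c(x,y))$ says that $x$ has a successor. For $\alpha_T$, add the axiom $(\forall x)(\forall x')(x=x'\vee s(x)\vee s(x'))$. For $\beta_T$ and $\gamma_T$, add $(\forall x)s(x)$.

A walk $x_0\rightsquigarrow\dots\rightsquigarrow x_{2m+1}$ from an even point yields the tiling $(i,j)\mapsto\tau(x_{2i},x_{2j+1})$ of a square. In a finite model of $\alpha_T$, either there is a cycle, or every point leads to the unique point without a successor. In the second case, (G2) puts all points on one walk. Thus $\alpha_T$ fails in large finite domains unless $T$ tiles the plane. A model of $\beta_T$ has an infinite walk, which tiles all squares. A finite model of $\gamma_T$ has a cycle of length divisible by $4$, which tiles a torus.

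Conversely, given a tiling of the plane, arrange $D$ as one path if it is finite, and as a disjoint union of copies of $\mathbb{N}$ otherwise. Put a point at position $a$ in $P_{a\bmod4}$. Give a pair of points at positions $2i$ and $2j+1$ the tile at $(i,j)$, and give other pairs an arbitrary tile. This satisfies $\alpha_T$, and also $\beta_T$ when $D$ is infinite. Given a tiling of $\mathbb{Z}_m^2$, the same construction on a cycle of length $4m$ satisfies $\gamma_T$. This proves Proposition~\ref{reductions} and Theorem~\ref{main}. \qed

\section{Extensions of the language}\label{ext}

\subsection{Equality between collections}

Let $[w]_=$ be defined as $[w]$, but allowing atoms $A=B$ between collection variables. These atoms can hide set quantifiers. Define $w^+$ by scanning $w$ from right to left. Immediately after a letter $\exists_2$, insert $\exists_1$ if some $\forall_1$, possibly an inserted one, stands to its right. Treat $\forall_2$ dually.

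\begin{theorem}\label{equality}
If $w^+$ contains no obstruction, then $[w]_=$ is stable. Otherwise, satisfiability and finite satisfiability are undecidable for $[w]_=$.
\end{theorem}
\begin{proof}
By Theorem~\ref{main}, it suffices to give two effective translations.

First, every sentence of $[w^+]$ is equivalent to one of $[w]_=$. We remove the inserted letters from left to right. Let $(\exists X)$ belong to an inserted letter; the universal case is dual. Replace it by $(\exists B)(\exists B')$, which joins the preceding letter $\exists_2$. Add $(\forall X)$ to a later letter $\forall_1$, and replace the matrix $\theta$ by
\[
B\neq B'\wedge\big(\neg(X\in B\leftrightarrow X\in B')\to\theta\big).
\]
A witness $X$ gives the witnesses $B=\{X\}$ and $B'=\emptyset$. Conversely, given witnesses $B,B'$, any member of their symmetric difference serves as $X$.

Second, a sentence of $[w]_=$ with $n$ variables is equivalent to one of $[w^+]$ over all domains with more than $n$ elements. We treat the collection quantifiers from the innermost outwards. Consider $(\exists B)\psi$; again the universal case is dual. Inductively, the collection equalities of $\psi$ involve only $B$ and the earlier variables $A_1,\ldots,A_l$. Obtain $\psi^0$ from $\psi$ by replacing the equalities between $B$ and the $A_j$ by false, and $B=B$ by true. Then $(\exists B)\psi$ is equivalent to
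\[
\bigvee_{j}\psi[B/A_j]\ \vee\ (\exists B)\Big(\psi^0\wedge\bigwedge_jB\neq A_j\Big).
\]
If a letter of sort $1$ follows in $w^+$, then by construction some $\exists_1$ follows. We use it to write $B\neq A_j$ as $(\exists Z)\neg(Z\in B\leftrightarrow Z\in A_j)$. If no letter of sort $1$ follows, then $\psi^0$ tests $B$ only on the at most $n$ sets chosen earlier. More than $n$ collections agree with $B$ on those sets, so the inequalities can be dropped. In both cases, closure under $\wedge$ and $\vee$ restores the pattern. \qed
\end{proof}

\subsection{All finite sorts}

We pass to $\Lw$, the language of the simple theory of types, with equality at every sort. The letters $\exists_{\leq i}$ and $\forall_{\leq i}$ stand for blocks of quantifiers of any sorts up to the \emph{height} $i$. Adjacent letters of equal sign can be merged. Accordingly, a \emph{bounded pattern} is a word in these letters with alternating signs. It determines a class of prenex $\Lw$-sentences as before.

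\begin{theorem}\label{allsorts}
Suppose that, in a bounded pattern, some letter of height at least $2$ occurs before a letter of height at least $1$ which is not the last letter. Then satisfiability and finite satisfiability are undecidable for its class. The class of every other bounded pattern is stable.
\end{theorem}
\begin{proof}
Suppose that two such letters exist. If their signs differ, the class includes $[O_1]$ or its dual. If their signs agree, it includes $[O_3]$ or its dual.

Any other pattern consists of letters of height at most $1$, one arbitrary letter, letters of height $0$, and one more arbitrary letter, where some parts may be missing. By duality, we may consider a sentence
\[
\Pi_1\,(Q\bar u)\,\Pi_0\,(\forall\bar v)\,\theta ,
\]
where $\Pi_1$ has sorts $0$ and $1$, the prefix $\Pi_0$ has sort $0$, and $Q\in\{\exists,\forall\}$.

\smallskip\noindent\emph{Preparation.} As in \cite{CN3,DFM}, we add witnesses for inequalities. Proceeding by decreasing sort, for every two variables $u_1,u_2$ of $\bar u$ of the same sort $i\geq2$, add to $\bar u$ a variable $e$ of sort $i-1$. Let $\varepsilon$ be the conjunction of the formulae $u_1=u_2\vee\neg(e\in u_1\leftrightarrow e\in u_2)$. Replace $\theta$ by $\varepsilon\wedge\theta$ if $Q=\exists$, and by $\varepsilon\to\theta$ if $Q=\forall$. This gives an equivalent sentence. Then move the variables of $\bar u$ of sorts $0$ and $1$ into $\Pi_1$.

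By Lemmas~\ref{monadic} and~\ref{gap}, it suffices to answer the moves of $(Q\bar u)\Pi_0(\forall\bar v)$ on an $N$-sharp pair, with $N$ computable from the total number $n$ of variables. Put $m=2n+n4^n$. Choose $N$ as in Lemma~\ref{alternating}, so that $I(n+m,f)$ holds, for some $f\leq N-m$, after any sequence of at most $n$ applications of Lemma~\ref{phase1}. Require also that
\begin{equation}\label{large}
2^{N-n-n2^n}>2^nm\qquad\text{and}\qquad 2^{N-2n-n(n+1)}>m+n.
\end{equation}

We may assume that the given values of $\bar u$ satisfy $\varepsilon$, since otherwise there is nothing to prove. Variables with equal values will receive equal answers, so we retain one variable for each value. If membership atoms are preserved, then $\varepsilon$ makes distinct values receive distinct answers.

\smallskip\noindent\emph{The block $\bar u$.} Answer its variables of sort $2$ by Lemma~\ref{phase1}. For $i\geq1$, let $C_i\subseteq D_i$ and $C_i'\subseteq D_i'$ consist of the values of the free variables and of the variables of $\bar u$ of sort $i$. The colour of an object of sort $i$ records which variables of $\bar u$ of sort $i+1$ contain it.

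For $i=2,3,\ldots$, up to the greatest sort $t\geq2$, we answer the variables of sort $i+1$ by colouring the objects of sort $i$ on the answering side. Members of $C_i$ and $C_i'$ have the same colours as their counterparts. We shall find a set $H_{i-1}$, with $C_{i-1}\subseteq H_{i-1}\subseteq D_{i-1}$ and $|H_{i-1}|\leq m-n$, such that:
\begin{itemize}
\item[$(*_i)$] for every $Z'\in D_i'\setminus C_i'$ and every condition $p$ on $D_{i-1}\setminus H_{i-1}$ with $|p|\leq n$, more than $m$ objects $Z\in D_i$ satisfy $p$, have the colour of $Z'$, and have $Z\cap C_{i-1}$ corresponding to $Z'\cap C_{i-1}'$.
\end{itemize}

If $Q=\forall$, choose disjoint sets $P_u\subseteq D_{i-1}\setminus C_{i-1}$ of size $n+1$, one for each variable $u$ of sort $i+1$. Put $Z\notin C_i$ in the value of $u$ exactly when $|Z\cap P_u|$ is odd. Take $H_{i-1}=C_{i-1}$. A condition $p$ as in $(*_i)$ extends to one of size at most $2n+n(n+1)$ which prescribes $Z\cap C_{i-1}$ and all the parities as desired. By (\ref{large}), more than $m$ objects outside $C_i$ satisfy it.

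If $Q=\exists$, fix $S\subseteq C_{i-1}$. We claim that there are a colour $c_S$ and a set $H_S$, with $|H_S|\leq n2^n$, such that every condition of size at most $n$ outside $C_{i-1}\cup H_S$ is satisfied by more than $m$ objects $Z$ of colour $c_S$ with $Z\cap C_{i-1}=S$. If not, go through the at most $2^n$ colours and choose for each a failing condition, with domain disjoint from the previous ones. The union of these conditions has size at most $n2^n$. It is satisfied by at most $2^nm$ objects with $Z\cap C_{i-1}=S$, which contradicts (\ref{large}).

Now put $H_{i-1}=C_{i-1}\cup\bigcup_SH_S$. Give each $Z'\notin C_i'$ the colour $c_S$, where $S$ corresponds to $Z'\cap C'_{i-1}$. Then $(*_i)$ holds. In either case, we also put $H_t=C_t$.

\smallskip\noindent\emph{The remaining moves.} Answer $\Pi_0$, and then the individual variables of $\bar v$, by Lemma~\ref{phase1}. Answer the other variables of $\bar v$ by increasing sort. A value that is already named is answered by its counterpart. A new value $Z'$ of sort $i$ will be answered outside $H_i$, by an object different from all previous answers. These requirements exclude at most $m$ objects.

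For $i=1$, prescribe the values required by $Z'$ on the named individuals, and arbitrary values on $m$ fixed points outside $F$. By (I2), we obtain $2^m>m$ candidates with the profile of $Z'$. For $i\geq2$, the new answers of sort $i-1$ lie outside $H_{i-1}$. Their required memberships thus form a condition to which $(*_i)$ applies, and again there are more than $m$ candidates. So an answer always exists, and all membership and equality atoms are preserved. \qed
\end{proof}

\subsection{General union}

A \TLQSR-formula is a propositional combination of $\Lt$-atoms and of formulae of two further kinds. The first is $(\forall z_1)\ldots(\forall z_n)\varphi_0$, where $\varphi_0$ is built from atoms $x=y$ and $x\in X$. The second is $(\forall Z_1)\ldots(\forall Z_m)\varphi_1$, where $\varphi_1$ is built from $\Lt$-atoms and from formulae of the first kind that are linked to $Z_1,\ldots,Z_m$. In \cite{CN4,CNT}, being linked means that
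\begin{equation}\label{link}
\neg\varphi_0\to\bigwedge_{i=1}^n\bigwedge_{j=1}^mz_i\in Z_j
\end{equation}
is valid.

\begin{remark}
The version \cite{CN3} has the weaker requirement with $\bigvee_j$ in place of $\bigwedge_j$. Rules (R1)--(R5) obey it. So do the rules (\ref{inf}), once the last is replaced by $X\notin G$ for a free variable $X$. With the weaker requirement, therefore, the small model property fails and satisfiability is undecidable. This does not affect the fragment defined by (\ref{link}), which is the one considered below.
\end{remark}

\begin{theorem}
Satisfiability is undecidable for conjunctions of a \TLQSR-formula, linked as in (\ref{link}), with four literals of the form $X=\bigcup A$.
\end{theorem}
\begin{proof}
Given $T$, use set variables $U$, $X_c$, and $Y_t$, and collection variables $A_c$, for $c\in\mathbb{Z}_2^2$ and $t\in T$. Put $e_1=(1,0)$ and $e_2=(0,1)$. State that $U=D$, that the $X_c$ partition $D$, and that the $Y_t$ partition $D$. Each point thus carries a tile. For each $c$, require the following:
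\begin{enumerate}
\item $U=\bigcup A_c$.
\item Each $Z\in A_c$ has exactly one point in each of the four sets $X_d$.
\item In each $Z\in A_c$, the tiles of the points in $X_c$ and $X_{c+e_1}$ are related by $\mathsf{H}$. Those of the points in $X_c$ and $X_{c+e_2}$ are related by $\mathsf{V}$.
\item For $i=1,2$: if $Z\in A_c$ and $Z'\in A_{c+e_i}$ share a point of $X_{c+e_i}$, then they share a point of $X_{c+e_1+e_2}$.
\end{enumerate}
In 2--4, every individual quantifier ranges over the intersection of the quantified sets, so (\ref{link}) holds.

A tiling of the plane gives a model on $D=\mathbb{Z}^2$. Here $X_c$ is a residue class, and $A_c$ consists of the vertex sets of the unit squares whose lower left corner is in $X_c$.

Conversely, take a model. For each $p\in X_c$, choose $Z_p\in A_c$ containing $p$. Let $h(p)$ and $v(p)$ be its points in $X_{c+e_1}$ and $X_{c+e_2}$. By 2 and 4, both $v(h(p))$ and $h(v(p))$ equal the point of $Z_p$ in $X_{c+e_1+e_2}$. So $h$ and $v$ commute. By 3, for any point $p$, the tiles of the points $h^iv^j(p)$ form a tiling of $\mathbb{N}^2$. Hence $T$ tiles the plane. \qed
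\end{proof}

\section{Conclusions and future work}\label{concl}

For three sorts and blocks of unbounded length, the decidable prefix classes are now determined, with or without equality between collections. They are the same for satisfiability, finite satisfiability, and validity, and they are exactly the stable classes. For all finite sorts, the same holds among bounded patterns. The extension of \TLQSR\ by general union proposed in \cite{CN3} is undecidable.

Three questions remain open. The thresholds of Lemma~\ref{alternating} gain an exponential at each quantifier, and we have not determined the complexity of the decidable classes. We have not classified the patterns with exactly prescribed sorts beyond sort $2$. Finally, one may refine the classification by bounding the number of quantifiers in some blocks, as is done for first-order logic in \cite{BGG}.

\end{document}
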